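# Two parametric rectifier neurons suffice for Turing universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann and Sontag (1991) showed that first-order recurrent networks with rational weights are Turing universal. Indyk (1995) brought the number of neurons down to 25, and Siegelmann and Margenstern (1999) to nine by allowing switch-affine neurons. Here we prove that two first-order neurons suffice when the activation function is the parametric rectifier $\max(x,-x/E)$, for infinitely many suitably chosen primes $E$, and that one such neuron does not. Arithmetic is exact, halting means reaching a prescribed state, and the simulation is very slow. The proof shows that a continuous map of the plane with only two affine pieces is Turing universal. It follows that three first-order neurons suffice for every continuous, non-affine, rational piecewise-linear activation function.

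*Keywords:* Recurrent neural networks; Turing machine; Universal computation; Piecewise-affine maps; Counter programs

## 1. Introduction

A recurrent network of analog neurons can carry out any computation of a Turing machine. This raises the question of how small such a network can be, and how little nonlinearity it needs.

Our model is a synchronous network of first-order neurons with rational weights and biases, computing with unbounded precision. All neurons share one activation function $\phi$, and they are updated by

$$x_i:=\phi\Big(\sum_j w_{ij}x_j+b_i\Big).\tag{1}$$

The classical choice of $\phi$ is the saturated-linear function $\sigma(x)=\min(1,\max(0,x))$. We mainly use the parametric rectifier (He, Zhang, Ren, & Sun, 2015) with a small negative parameter,

$$\rho_E(x)=\max(x,\,-x/E).\tag{2}$$

It has a single breakpoint, and it tends to the ordinary rectifier as $E$ grows.

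We call a network, or any map of $\mathbb R^n$, *Turing universal* if it has a rational state $z^*$ with the following property. From every Turing machine and input word one can compute a rational initial state whose orbit reaches $z^*$ if and only if the machine halts on the word. Our lower bound is proved for this weak notion. Our constructions give more, namely a step-by-step simulation of a universal counter program.

With the function $\sigma$, universality was established by Siegelmann and Sontag (1991). The number of neurons went from 886 (Siegelmann & Sontag, 1995) to 96 (Koiran, Cosnard, & Garzon, 1994) and then to 25 (Indyk, 1995). Siegelmann and Margenstern (1999) reached nine with high-order *switch-affine* neurons, in which Boolean variables select among affine updates. Later results bound only a part of the network. Šíma (2018) uses three analog neurons together with many binary ones. Bournez, Cohen and Wurm (2026) iterate rectifier networks of width three or four, whose depth grows with the simulated machine.

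A related line of work bounds the dimension and lets the update be complicated. Piecewise-affine maps of the plane are universal (Moore, 1990; Koiran et al., 1994), with a separate piece for each transition of the machine. So are certain trigonometric maps of the line (Koiran & Moore, 1999). For systems with two linear pieces, Blondel and Tsitsiklis (1999) proved undecidability results in higher dimension and in the presence of a control input. On the decidable side, one can tell whether an orbit reaches a given point for an affine map in any dimension (Kannan & Lipton, 1986), and for an injective map of an interval with two affine pieces (Ghahremani, Kelmendi, & Ouaknine, 2023).

Our main result determines the least number of neurons for an infinite family of rectifiers.

**Theorem 1.** *For infinitely many primes $E$ there is a Turing universal network of two first-order neurons with activation function $\rho_E$. For no prime $E$ is a network of one such neuron Turing universal.*

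The network is written out in Eq. (13). Only one of its neurons ever crosses the breakpoint during a simulation, so the theorem rests on a statement about two affine maps.

**Theorem 2.** *Let $k=17/15$. There are coprime positive integers $E_0$ and $S$ such that, for every positive integer $E\equiv E_0\pmod S$, the continuous map*

$$F(y,v)=\begin{cases}(\,1-y-v,\ -v\,)&\text{if } y+v\le 1,\\ (\,E(y+v-1),\ k(y+v-1)-v\,)&\text{if } y+v\ge 1\end{cases}\tag{3}$$

*is Turing universal. For each such $E$ there is also a rational $\vartheta$ such that it is undecidable whether the orbit of a given rational point enters the half-plane $v>\vartheta$.*

Thus a loop with two rational variables and a single affine if-then-else statement is universal. By the result of Kannan and Lipton, the number of pieces is optimal. In the coordinates $(1-y-v,\,-y)$, the map (3) is an instance of the planar border-collision normal form of Nusse and Yorke (1992), so reachability is undecidable for that family as well.

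Theorem 2 also applies to activation functions that are fixed in advance.

**Theorem 3.** *Let $\phi$ be continuous, piecewise linear and not affine, with finitely many pieces and rational coefficients. Then three first-order neurons with activation function $\phi$ suffice for Turing universality. Two saturated-linear neurons suffice if each subtracts its previous value, that is, if $x_i:=\sigma(\sum_j w_{ij}x_j+b_i)-x_i$.*

These results have three limitations. The function $\rho_E$ is not monotone, and the integer $E$ is large and carries the finite program of a universal machine. One simulated step takes time exponential in the values of the counters, so we claim nothing about efficiency. Finally, we do not decide whether two neurons of the form (1) suffice when $\phi=\sigma$.

The idea of the proof is to read (3) as a ball which crosses a unit interval in discrete time and bounces at the ends, much as in the model of Ulam (1961). The speed after a bounce depends on how far the ball overshot the wall. The counters are exponents of primes in the reciprocal of the speed, an encoding taken from Minsky (1967) and Conway (1972). As long as this reciprocal is an odd integer, the ratio of consecutive speeds does not depend on the counters. When an exponent becomes negative the overshoot changes, and this provides a zero test. The control graph is stored in the residues of $E$ by the Chinese remainder theorem, a device going back to Gödel (1931).

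Section 2 recalls counter programs. Section 3 simulates them with the map (3) and proves Theorem 2. Section 4 derives Theorems 1 and 3, and shows how the input can be supplied through binary channels.

## 2. Counter programs

A *counter program* acts on a vector $c\in\mathbb N^r$. Write $\mathbf e_1,\dots,\mathbf e_r$ for the unit vectors. The program is a finite list of instructions. One of them is the *halting* instruction, and each of the others has one of two forms:

- a *move*: add $d$ to $c$ and go to $i'$, where $d\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_r\}$;
- a *test*: if $c_j>0$ go to $i'$, otherwise go to $i''$.

A *configuration* is a pair $(i,c)$ consisting of an instruction and a vector of counters. We consider only steps that keep $c$ in $\mathbb N^r$; in a program, every decrement is guarded by a test. By inserting moves with $d=0$ we may assume that each instruction is the target of at most two go-to's.

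We use the following theorem of Minsky (1967, Chapter 14). There is a program $\mathcal U$ with two counters such that, from any Turing machine and input word, one can compute an integer $\nu$ for which $\mathcal U$, started with counters $(\nu,0)$, halts if and only if the machine halts on the word. We append two loops to $\mathcal U$, so that it empties both counters before halting.

## 3. Counter program simulation with two affine pieces

Fix a program with $r$ counters. Let $p_1,\dots,p_r$ be distinct odd primes and let $D$ be their product. Let $K>D$ be odd and prime to $D$, and put

$$k=K/D,\qquad Q=2KD,\qquad h=\varphi(KD),$$

where $\varphi$ is Euler's function. Then

$$p_j^{\,h}\equiv1\pmod{KD/p_j}\qquad(1\le j\le r).\tag{4}$$

For $n\in\mathbb Z^r$ write $[n]=p_1^{n_1}\cdots p_r^{n_r}$. Let $\mathbf 1=(1,\dots,1)$, so that $[\mathbf 1]=D$. Inequalities between vectors are meant coordinatewise. Fractions occur in congruences only when their denominators are prime to the modulus, and $\operatorname{ord}_\ell$ denotes the exponent of a prime $\ell$ in a rational number.

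Let $F$ be the map (3) with this value of $k$, and let $\Omega=(0,2)\times(-1,1)$. This section proves the following statement.

**Proposition.** *One can compute coprime positive integers $E_0$ and $S$ with the following property. For every positive integer $E\equiv E_0\pmod S$ one can compute a rational $\vartheta$, and a vector $w_i\in\mathbb Q^2$ for each instruction $i$, such that the points*

$$\operatorname{cod}(i,c)=w_i/[hc]$$

*lie in $\Omega$ and satisfy:*

*(a) Distinct configurations have distinct codes.*

*(b) If the program passes from $(i,c)$ to $(i',c')$ in one step, then the next code on the $F$-orbit of $\operatorname{cod}(i,c)$ is $\operatorname{cod}(i',c')$. It is reached after $O([hc])$ iterations, without leaving $\Omega$.*

*(c) Throughout this passage $v<\vartheta$, unless $i'$ is the halting instruction. The code of the halting instruction with empty counters has $v>\vartheta$.*

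Theorem 2 follows by taking the program $\mathcal U$, with $p_1=3$, $p_2=5$ and $K=17$. The state $z^*$ is the code of the halting instruction with empty counters.

### 3.1. Flights

Put $u=1-y-v$ and $u^-=\max(-u,0)$. Then

$$F(y,v)=\big(u+(E+1)u^-,\ -v+k\,u^-\big).\tag{5}$$

A *flight* is a sequence of steps with $u>0$, followed by one step with $u<0$.

**Lemma 1.** *Let $y>0$ and $0<v<1$. Let $N$ be a positive odd integer such that the overshoot $\xi=y+Nv-1$ satisfies $0<\xi<2v$. Then, for $0\le t<N$,*

$$F^t(y,v)=\begin{cases}(y+tv,\ v)&\text{if } t\text{ is even},\\(1-y-tv,\ -v)&\text{if } t\text{ is odd}.\end{cases}$$

*These points lie in $\Omega$, and $F^N(y,v)=(E\xi,\ k\xi-v)$.*

*Proof.* We use induction on $t$. At an odd time $t$ we have $u=y+(t+1)v>0$. At an even time $t\le N-3$ we have

$$u=1-y-(t+1)v\ \ge\ 2v-\xi\ >\ 0.$$

In both cases the first line of (3) gives the next point as stated. At time $N-1$ we have $u=-\xi$, and the second line applies. The first coordinates are positive. They are less than $1$ at odd times, and at most $1+\xi-v<2$ at even times. *Q.E.D.*

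### 3.2. Encodings

We first expand the program into a finite directed graph. Each edge will be crossed by one flight. An edge $e$ has a *shift* $d_e\in\mathbb Z^r$. A node $a$ has an invertible *residue* $\kappa_a$ modulo $K$ and a real *size* $\lambda_a>0$. We shall arrange that every edge $e:a\to b$ satisfies

$$\kappa_b\equiv-\kappa_a[d_e]\pmod K,\qquad \frac{\lambda_b}{\lambda_a[d_e]}<2k-1.\tag{6}$$

Every instruction $i$ has a node $A_i$ and two entrance nodes $B_i$ and $B_i'$. If $i$ tests counter $j$, it has three more nodes $T_i$, $U_i$ and $Z_i$. The residues and sizes are:

| Node | $A_i$ | $B_i$ | $B_i'$ | $T_i$ | $U_i$ | $Z_i$ |
|---|---|---|---|---|---|---|
| $\kappa$ | $1$ | $-1$ | $-1$ | $-1/p_j$ | $1$ | $D$ |
| $\lambda$ | $1$ | $1$ | $1+Q$ | $1/p_j$ | $1/3$ | $D/3+2K/p_j$ |

These nodes are joined by the following edges:

| Edge | $B_i\to A_i$ | $B_i'\to A_i$ | $A_i\to T_i$ | $T_i\to U_i$ | $T_i\to Z_i$ |
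|---|---|---|---|---|---|
| Shift | $0$ | $0$ | $-\mathbf e_j$ | $\mathbf e_j$ | $\mathbf 1+\mathbf e_j$ |
| Quotient in (6) | $1$ | $1/(1+Q)$ | $1$ | $1/3$ | $1/3+2k/p_j$ |

The congruences in (6) can be read off the tables. The inequalities hold because $k>1$ and $p_j\ge3$. We call the edges $T_i\to Z_i$ *zero edges*, and all other edges of the graph *ordinary*.

Give each go-to its own entrance node of its target instruction. We lead a path of new nodes to this entrance:

- for a move $i$ which adds $d$, the path starts at $A_i$ and has total shift $hd$;
- for the positive outcome of a test $i$, it starts at $U_i$ and has total shift $0$;
- for the zero outcome, it starts at $Z_i$ and has total shift $-\mathbf 1$.

In each case the start $a$, the end $b$ and the total shift $\Delta$ satisfy $\kappa_b\equiv-\kappa_a[\Delta]\pmod K$. For moves this uses (4).

To build such a path, choose an odd length $L>h$ so large that

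$$\gamma=\Big(\frac{\lambda_b}{\lambda_a[\Delta]}\Big)^{1/L}<2k-1 .$$

This is possible since $2k-1>1$. Choose integer vectors $0=\Delta_0,\Delta_1,\dots,\Delta_L=\Delta$ in which every coordinate varies monotonically, by at most one at each step. The $t$-th edge receives the shift $\Delta_t-\Delta_{t-1}$. The $t$-th node receives the residue $(-1)^t\kappa_a[\Delta_t]$ and the size $\gamma^t\lambda_a[\Delta_t]$. These values agree with the given ones at both ends, and (6) holds along the path.

Finally, let $\Lambda$ be an integer bounding all the sizes defined so far. Add a node $H$ with residue $-1$ and size $4D\Lambda$. Join the node $A_i$ of the halting instruction to $H$ by a path of total shift $0$, built in the same way.

The resulting graph has three properties that we shall use. Every node except $H$ has exactly one outgoing ordinary edge. Only the nodes $A_i$ have more than one incoming edge. The shifts of ordinary edges have entries in $\{-1,0,1\}$, and those of zero edges have positive entries.

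We now encode the nodes by integers. Fix $\delta\in(0,1]$ so small that the inequalities in (6) remain true when their left sides are multiplied by $1+\delta$.

**Lemma 2.** *For every sufficiently large integer $X$ there are pairwise coprime integers $s_a>1$, one for each node and all prime to $Q$, such that*

$$s_a\equiv\kappa_a\pmod K,\qquad \lambda_aX\le s_a\le(1+\delta)\lambda_aX,$$

*and*

$$s_{B_i'}=s_{B_i}+Q\,s_{A_i},\qquad s_{Z_i}=D\,s_{U_i}+2K\,s_{T_i},\qquad s_{T_i}\equiv1\pmod D.\tag{7}$$

*Proof.* We choose the labels of the nodes other than $B_i'$ and $Z_i$ one at a time, treating $A_i$ before $B_i$ and $T_i$ before $U_i$. Each label $s=s_a$ is taken in its prescribed interval, with $s\equiv\kappa_a\pmod K$ and $s\equiv1\pmod{2D}$. The candidates form an arithmetic progression of difference $Q$, with $R\ge\delta\lambda_aX/Q-1$ terms.

When $a$ is $B_i$ or $U_i$, the choice of $s$ also fixes a companion label, namely $s+Qs_{A_i}$ or $Ds+2Ks_{T_i}$. By the first table, the companion lies in its prescribed interval and has its prescribed residue. It is prime to $Q$, as one sees by reducing modulo $2$, $K$ and $D$.

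Let $\Pi$ be the product of all earlier labels, companions included. We require $s$ and its companion, if there is one, to be prime to $\Pi$. They are then prime to each other, because a common divisor would divide both $s$ and one of $Qs_{A_i}$, $2Ks_{T_i}$.

The requirement excludes at most two residues of $s$ modulo each prime $\ell\mid\Pi$. These primes do not divide $Q$, and so they are at least $3$. If there are $\omega$ of them, inclusion and exclusion leaves at least

$$R\prod_{\ell\mid\Pi}\Big(1-\frac2\ell\Big)-3^{\omega}\ \ge\ R\,3^{-\omega}-3^{\omega}$$

candidates. The graph is fixed, so $\omega!\le\Pi\le X^{O(1)}$, and therefore $3^\omega=X^{o(1)}$. For large $X$ a candidate remains at every stage. *Q.E.D.*

Fix such an $X$ and such labels; they can be found by search. Define the *ratio* of an edge $e:a\to b$ by

$$g_e=\frac{s_b}{s_a[d_e]}.$$

Its numerator and denominator are odd. Hence (6) and the choice of $\delta$ give

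$$0<g_e<2k-1,\qquad g_e\equiv-1\pmod{2K}.\tag{8}$$

For a test $i$ of counter $j$, the second equation in (7) gives

$$g_{T_i\to Z_i}=g_{T_i\to U_i}+\frac{2k}{p_j}.\tag{9}$$

### 3.3. Storing the program in $E$

Let $e$ be an edge entering a node $a$, and let $f$ be the ordinary edge leaving $a$. The label $s_a$ cancels in the product $g_eg_f$, so this product is an invertible residue modulo $s_a$. For all such pairs we require

$$E\equiv g_eg_f\pmod{s_a}.\tag{10}$$

At a node $A_i$ there are two requirements, and they coincide because $s_{B_i'}\equiv s_{B_i}\pmod{s_{A_i}}$. At every other node there is at most one. The labels are pairwise coprime. By the Chinese remainder theorem, the requirements amount to a single congruence $E\equiv E_0\pmod S$, with $E_0$ prime to $S$. Fix a positive integer $E$ in this class.

**Lemma 3.** *For $e$ and $f$ as above, the number*

$$M_{ef}=\frac{(1+g_f)-E\,(1+1/g_e)}{k}$$

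*is an even integer.*

*Proof.* Let $Y$ be the numerator, so that $M_{ef}=DY/K$. We examine $Y$ at each prime $\ell$.

If $\ell\mid2K$, then (8) gives $\operatorname{ord}_\ell Y\ge\operatorname{ord}_\ell(2K)$.

If $\ell=p_j$, then $\operatorname{ord}_\ell g_f=-(d_f)_j\ge-1$, because $f$ is ordinary. Also $\operatorname{ord}_\ell(1/g_e)=(d_e)_j\ge-1$, for either kind of edge $e$. Thus $\operatorname{ord}_\ell(DY)\ge0$.

If $\ell\mid s_a$, write

$$Y=1-E+\frac{g_eg_f-E}{g_e}.$$

Since $\operatorname{ord}_\ell g_e=\operatorname{ord}_\ell s_a$, Eq. (10) gives $\operatorname{ord}_\ell Y\ge0$.

No other prime divides the denominator of $g_f$ or of $1/g_e$. Hence $DY$ is an integer multiple of $2K$. *Q.E.D.*

### 3.4. Computational cycles

Let $m$ be a positive odd multiple of $K\prod_as_a$ with

$$m\equiv-2\pmod D.\tag{11}$$

There are arbitrarily large such $m$, since $2K\prod_as_a$ is prime to $D$. For an edge $e$ entering $a$ and a vector $n\ge-\mathbf 1$, define the state

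$$z(e,n)=\Big(\frac Ek\Big(1+\frac1{g_e}\Big)v,\ v\Big),\qquad\text{where } v=\frac{s_a}{m[n]}.\tag{12}$$

It records that $e$ has just been crossed and that the vector of exponents is now $n$. We take $m$ so large that all these states lie in $\Omega$, and that $m/(KDs_a)\ge3+\max|M_{ef}|$ for every node $a$.

**Lemma 4.** *Let $e$ enter a node $a\ne H$, and let $f$ be the ordinary edge leaving $a$.*

*(i) If $n\ge0$, one flight leads from $z(e,n)$ to $z(f,\,n+d_f)$.*

*(ii) Suppose that $a=T_i$, where $i$ tests counter $j$, and that $n=hc-\mathbf e_j$ with $c\in\mathbb N^r$ and $c_j=0$. Then one flight leads from $z(e,n)$ to $z(f_0,\,n+d_{f_0})$, where $f_0$ is the zero edge leaving $a$.*

*In both cases the flight has at least three steps and at most $O([n])$ steps.*

*Proof.* Write $z(e,n)=(y,v)$. Let $g=g_f$ in case (i) and $g=g_{f_0}$ in case (ii), and put

$$N=\frac1v+\frac{(1+g)-E(1+1/g_e)}{k}.$$

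We claim that $N$ is an odd integer. In case (i), $1/v=(m/s_a)[n]$ is an odd integer and $N=1/v+M_{ef}$, so the claim follows from Lemma 3.

In case (ii) we have $1/v=J/p_j$, where

$$J=\frac m{s_a}\prod_{l\ne j}p_l^{\,hc_l}$$

is an odd integer. By (4), (7) and (11), $J\equiv-2\pmod{p_j}$. By (9),

$$N=\frac{J+2}{p_j}+M_{ef},$$

which is again odd. In both cases $N\ge3$ by the choice of $m$, and $N=O([n])$.

The overshoot is

$$\xi=y+Nv-1=\frac{(1+g)\,v}{k},$$

and $0<\xi<2v$ by (8). Lemma 1 therefore gives

$$F^N(y,v)=(E\xi,\ k\xi-v)=\Big(\frac Ek\Big(1+\frac1g\Big)gv,\ gv\Big).$$

If the edge with ratio $g$ has shift $d$ and ends at $b$, then $gv=s_b/(m[n+d])$. This is the state claimed. *Q.E.D.*

We can now follow one step of the program, from $(i,c)$ to $(i',c')$. Suppose that the orbit has entered $A_i$ with $n=hc$.

*A move.* Along the path, $n$ varies monotonically from $hc$ to $hc'$, so it stays nonnegative. Part (i) of Lemma 4 applies at every node.

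*A test with $c_j>0$.* The orbit enters $T_i$ with $n=hc-\mathbf e_j\ge0$. By part (i) it enters $U_i$ with $n=hc$, and it then follows the path of the positive outcome.

*A test with $c_j=0$.* The orbit enters $T_i$ with $n=hc-\mathbf e_j$. By part (ii) it enters $Z_i$ with $n=hc+\mathbf 1$. It then follows the path of the zero outcome, which lowers $n$ to $hc$.

In each case the orbit passes through an entrance node and enters $A_{i'}$ with $n=hc'$. If $i'$ is the halting instruction, it continues to $H$ with the same $n$.

For a non-halting instruction $i$, put $w_i=z(f,d_f)$, where $f$ is the edge leaving $A_i$. For the halting instruction, put $w_i=z(e,0)$, where $e$ is the edge entering $H$. By (12), $z(e,n+hc)=z(e,n)/[hc]$. Thus the orbit of $\operatorname{cod}(i,c)$ reaches $\operatorname{cod}(i',c')$ after a bounded number of flights. Each flight has $O([hc])$ steps and stays in $\Omega$.

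During the flight from $z(e,n)$ the second coordinate is $\pm s_a/(m[n])$. This number determines $a$ and $n$, because the labels are distinct and prime to $D$. Different instructions have their codes at different nodes, which proves (a).

Each node carrying a code has only one incoming edge. By Lemma 1, a later point of the same flight with positive second coordinate has a strictly larger first coordinate than the starting point. So no other code is met on the way, which completes (b).

At the nodes built before the path to $H$ we have $|v|\le2D\Lambda X/m$. At $H$, with $n=0$, we have $v\ge4D\Lambda X/m$. Hence (c) holds with $\vartheta=3D\Lambda X/m$. This proves the Proposition and Theorem 2. *Q.E.D.*

Here is a single flight with small numbers. Take $k=17/15$, $p_1=3$ and $E=47$. Let three consecutive nodes have labels $37$, $31$ and $1$, joined by edges with shifts $0$ and $-\mathbf e_1$. Then $g_e=31/37$ and $g_f=3/31$. Eq. (10) holds because $47\cdot37\equiv3\pmod{31}$, and $M_{ef}=-90$. With $v=1/93$ the flight has three steps. In units of $1/2883$ it is

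$$(2820,\ 31)\ \to\ (32,\ -31)\ \to\ (2882,\ 31)\ \to\ (1410,\ 3).$$

The reciprocal of the speed passes from $3\cdot31$ to $31^2$, so the exponent of $3$ has been decremented.

## 4. Turing machine simulation with two neurons

From now on $k=17/15$, and the program is $\mathcal U$ together with the two read-in instructions of Section 4.2. By Dirichlet's theorem, the class $E_0$ modulo $S$ contains infinitely many primes. Let $E$ be any of them, and put $\eta=k/(E+1)$, so that $0<\eta<1/2$.

### 4.1. The network

Write $(y',v')=F(y,v)$. Eq. (5) gives

$$y'=E\,\rho_E(-u),\qquad v'-\eta y'=-v-\eta u .$$

The second expression is affine. We therefore take as neurons

$$x_1=y/E,\qquad x_2=v-\eta y+2 .$$

This is an invertible affine change of coordinates, and $x_2>0$ on $\Omega$. Applying $\rho_E$ to the new value of $x_2$ thus changes nothing while the orbit stays in $\Omega$. Substitution gives the update equations

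$$\begin{aligned}x_1&:=\rho_E\big[(1+\eta)E\,x_1+x_2-3\big],\\ x_2&:=\rho_E\big[\eta^2E\,x_1+(\eta-1)\,x_2+4-3\eta\big].\end{aligned}\tag{13}$$

By the Proposition, the simulating orbits stay in $\Omega$ up to and including the halting state, and forever if the program does not halt. The network (13) is therefore Turing universal. This proves the first part of Theorem 1.

### 4.2. The read-in stage

So far the input has been placed in the initial state. The network of Siegelmann and Margenstern (1999) instead starts from zero and reads binary channels. The network (13) can do the same with no further neuron. We use two channels $I_b$ and $I_e$, which enter the arguments of $\rho_E$ additively. Each of them carries a single 1.

The two read-in instructions are:

- $\alpha$: if $c_2>0$ go to the first instruction of $\mathcal U$, otherwise go to $\beta$;
- $\beta$: add $\mathbf e_1$ to $c$ and go to $\alpha$.

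The pulse on $I_b$ comes at time 0. Its weights are chosen so that the network passes from the zero state to the code of $(\alpha,(0,0))$. This is possible because both neurons have positive rational values there. The network then counts upwards in $c_1$, with $c_2=0$.

The pulse on $I_e$ forces one execution of $\alpha$ to take its positive outcome. Put $\tau=1-1/k$, and give $I_e$ the weights $-\tau$ and $-\eta\tau$ in the two lines of (13). Let $(y,v)=z(e,n)$ be the state on entering $T_\alpha$, and let $f$ be the edge from $T_\alpha$ to $U_\alpha$. Send the pulse at the second step of the ensuing flight. At that step $u>0$, so the resulting state is $(y+2v+\tau,\ v)$.

Since $n\ge-\mathbf 1$, the number $1/(kv)=mD[n]/(Ks_{T_\alpha})$ is an odd integer. By the choice of $m$, the odd integer $N'=1/(kv)+M_{ef}-2$ is positive. Moreover,

$$(y+2v+\tau)+N'v-1=y+M_{ef}\,v=\frac{(1+g_f)\,v}{k}.$$

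As in Lemma 4, the flight stays in $\Omega$ and ends at $z(f,\,n+d_f)$.

A pulse sent during the $(\nu+1)$-st execution of $\alpha$ thus starts $\mathcal U$ with counters $(\nu,0)$. The time of this pulse can be computed from $\nu$.

### 4.3. One neuron does not suffice

Let $E$ be any prime, and let $G(x)=\rho_E(wx+b)$ with $w$ and $b$ rational. We show how to decide whether the orbit $x_0,x_1,\dots$ of a rational number reaches a given rational $z^*$. The use of prime valuations for such questions follows Bournez, Kurganskyy and Potapov (2018).

The case $w=0$ is trivial. Otherwise write $wx+b=w(x+q)$. Since $\rho_E$ commutes with multiplication by positive numbers, we may rescale so that $q$, $x_0$ and $z^*$ are integers. Every step then has the form

$$x_{t+1}=a\,(x_t+q),\qquad a\in\{w,\ -w/E\}.$$

First, an orbit which leaves the integers never returns to them. Let $x_t$ be its first non-integer, and let $\ell$ be a prime with $\operatorname{ord}_\ell x_t<0$. The slope just used has negative order at $\ell$. Since $E$ is prime, the orders of the two slopes differ by at most one, so both are at most zero. By induction, all later points have negative order at $\ell$.

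Second, we control the size of the orbit. We have $x_t\ge0$ for $t\ge1$, and $G$ is affine for $x>|q|$. So we can compute $C>\max(|q|,z^*)$ such that one of two alternatives holds throughout $[C,\infty)$. Either $G(x)>x$, and then an orbit which enters this interval never reaches $z^*$ afterwards. Or $G(x)\le x$, and then every orbit is bounded.

Now iterate $G$, and answer yes on reaching $z^*$. Answer no on meeting a non-integer or a repeated value, or, under the first alternative, a value at least $C$. If the procedure did not stop, it would produce infinitely many distinct integers in a bounded interval. Hence reachability is decidable, and the neuron is not universal. This completes the proof of Theorem 1. *Q.E.D.*

### 4.4. Other activation functions

Let $\phi$ be as in Theorem 3. Choose a breakpoint $t_0$ at which the left slope $a_-$ and the right slope $a_+$ differ. Choose a rational $t_1$ inside a piece of nonzero slope. On $\Omega$ the numbers $y$, $v$ and $u$ have absolute value less than $2$. For a small rational $\varepsilon>0$, represent $(y,v)$ by

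$$x_1=\phi(t_1+\varepsilon y),\qquad x_2=\phi(t_1+\varepsilon v),\qquad x_3=\phi(t_0+\varepsilon u).$$

Then $y$, $v$ and $u$ are affine functions of $x_1$ and $x_2$. Also

$$x_3=\phi(t_0)+\varepsilon a_+u+\varepsilon(a_+-a_-)\,u^-,$$

so $u^-$ is an affine function of the three neurons. By (5), the next values of $y$, $v$ and $u$ are affine in $x_1,x_2,x_3$, with rational coefficients. This gives a network of the form (1) which follows $F$ on $\Omega$.

For the second part of Theorem 3, put $x_1=v/k$ and $x_2=(y-v/\eta)/2$. At every step of a simulation we have $u^-\le y'/E<1$ and $0<(1-v)/2<1$. Eq. (5) therefore becomes

$$\begin{aligned}x_1&:=\sigma\big[(E+1+k)\,x_1+2x_2-1\big]-x_1,\\ x_2&:=\sigma\big[(1-k\,x_1)/2\big]-x_2 .\end{aligned}$$

Both networks are universal by the Proposition. *Q.E.D.*

In the three-neuron network the arguments of $\phi$ are affine functions of the next point $(y',v')$. The two pulses of Section 4.2 can therefore be added to them as well. For $\phi=\sigma$ this gives three neurons in the model of Siegelmann and Margenstern (1999), since first-order neurons are switch-affine.

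Their count of nine includes a neuron that flags halting. Here such a flag would be a fourth neuron, $\sigma\big((v-\vartheta)/(v^*-\vartheta)\big)$, where $v^*$ is the second coordinate of $z^*$. It takes the value 1 if the program halts, and otherwise it stays at 0 throughout the simulation.
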